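# Sharing the Cost of Exploration in Federated Contextual Bandits: Tight Trade-offs Between Individual, Coalition and Total Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated contextual bandits (FCB) can be solved with an off-the-shelf federated learning (FL) routine. For $M$ agents, $K$ actions, horizon $T$ and a realizable class of size $e^d$, the FedIGW algorithm has total regret $\tilde O(\sqrt{KdMT})$. Such a bound does not say what any particular agent gains by joining. This work determines which regret guarantees can be given to agents and coalitions simultaneously. The characterization holds for every collection of atomless context distributions, in the worst case over reward classes, and is tight up to logarithmic factors.

It has three parts. (1) One algorithm, ShareIGW, meets every achievable list of regret targets within a factor $O(\log^2T)$, without knowing the context distributions. (2) If no agent may have regret above $r\ge\sqrt{KdT}$, the optimal total regret is of order $\sqrt{KdMT}+KdT\mathcal N/r$, where $\mathcal N=\int\max_m p_m$ and $p_m$ is the context density of agent $m$. Thus a federation can be optimal in total and harmless to every member exactly when $\mathcal N=\tilde O(\sqrt M)$. (3) A variant that needs no targets gives all $2^M$ coalitions at once the guarantee they could obtain by leaving.

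## 1 Introduction

FCB rests on the expectation that agents learn faster together than alone. The standard evidence is a bound on total regret, obtained first for linear rewards (Wang et al., 2020; He et al., 2022; Fan et al., 2023). Shi, Zhou, Yang and Shen (2024) extended it to arbitrary realizable classes and heterogeneous contexts. Their FedIGW alternates inverse gap weighting (IGW) with any FL routine. They also suggest that further properties of the routine, including fairness, may carry over to the bandit problem.

An agent deciding whether to join, however, cares about her own regret. A group that could form its own federation cares about the regret of its members. This work asks what can be promised to all of them together. Its contributions are as follows.

- **All achievable guarantees.** We characterize the lists of individual and coalition targets that can be met (Theorem 4.2). IGW with a learning rate depending on the agent and the context attains all of them. The rates can be learned from unlabeled contexts, without estimating any density.

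- **A threshold for harmless federation.** We give the trade-off between individual and total regret in closed form (Corollary 4.3). When contexts are disjoint, every algorithm with optimal total regret exposes some agent to $\sqrt M$ times her stand-alone rate. This includes FedIGW, and no choice of FL routine repairs it.

- **Stable federation.** We compute the value of every coalition as a fair-division problem over the context space. We then give an algorithm that no coalition can improve on by more than a logarithmic factor (Theorem 5.1).

**Key related works.** Raghavan et al. (2018) showed, on a two-group linear instance, that one group can raise the regret of another. Baek and Farias (2021) showed that regret-optimal policies can be unfair in grouped bandits, and studied Nash bargaining in the asymptotic logarithmic-regret regime. These are the closest precedents. The present results are non-asymptotic, cover general reward classes, and are tight for each atomless profile of context distributions. Appendix A discusses further work and the origins of the techniques.

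## 2 Federated Contextual Bandits

### 2.1 Problem Formulation

**Agents.** There are $M$ agents and $K\ge2$ actions. At each step $t\in[T]$, agent $m$ observes a context $x_{m,t}\sim D_m$ from a measurable space $\mathcal X$. She chooses $a_{m,t}\in[K]$ and receives a reward in $[0,1]$ with conditional mean $f^*(x_{m,t},a_{m,t})$. Context–reward draws are independent across agents and i.i.d. over time. Her regret is
$$\mathrm{Reg}_m=\mathbb E\sum_{t\le T}\Big[\max_a f^*(x_{m,t},a)-f^*(x_{m,t},a_{m,t})\Big].$$
For a coalition $S\subseteq[M]$, let $\mathrm{Reg}_S=\sum_{m\in S}\mathrm{Reg}_m$. We write $D_m(g)=\mathbb E_{x\sim D_m}[g(x)]$.

**Federation.** Agents communicate through a server between steps. The lower bounds allow unlimited communication and full knowledge of $D_1,\dots,D_M$.

**Contracts.** A *contract* $v$ consists of a family $\mathcal S$ of coalitions and a target $v_S$ for each $S\in\mathcal S$. An algorithm *honors* $v$ on a class $\mathcal F$ if $\mathrm{Reg}_S\le v_S$ for all $S\in\mathcal S$, whenever $f^*\in\mathcal F$.

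### 2.2 The Gap Between Total and Individual Guarantees

In realizable supervised FL, a total guarantee protects everyone. Suppose that each agent has $n$ samples and that the average excess risk is $d/(Mn)$. Excess risks are nonnegative, so the average over any coalition $S$ is at most $d/(|S|n)$. This is the rate that $S$ would obtain alone.

For bandits, the same reasoning gives one agent only $\sqrt{KdMT}$, against her stand-alone rate $\sqrt{KdT}$. The reason is that a federation saves regret by letting each member explore less. If few other agents see her contexts, a good action there may go unnoticed.

## 3 ShareIGW: Deciding Who Explores Where

### 3.1 System Model

**Assumption 3.1 (Realizability).** The function $f^*$ belongs to a known class $\mathcal F$ of $[0,1]$-valued functions with $|\mathcal F|\le e^d$.

**Assumption 3.2 (FL routine).** Suppose each agent $m$ collects $E$ i.i.d. samples with a fixed randomized policy $\pi_m$. Then $\texttt{FLroutine}$ returns $\hat f\in\mathcal F$ with
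$$\mathbb E\sum_m\mathbb E_{x\sim D_m,\,a\sim\pi_m(\cdot|x)}\big(\hat f(x,a)-f^*(x,a)\big)^2=O(d/E).$$

Throughout, we take
$$d\ge 8\log(100MKT|\mathcal S|),\qquad T\ge Kd,\qquad v_S\ge|S|Kd. \tag{1}$$
For polynomially many coalitions, the first condition only adds a logarithm to $\log|\mathcal F|$. The last allows each agent a start-up cost. Under (1), exact least squares satisfies Assumption 3.2: its expected excess risk on $n$ pooled samples is $O(\log(|\mathcal F|n)/n)$ (Shi et al., 2024, Lemma D.2).

### 3.2 Algorithm Design

ShareIGW runs in epochs of length $E_l=2^l\lceil d\rceil$, with the last one cut off at $T$. Epoch 1 only collects contexts, and $\hat f^2\in\mathcal F$ is arbitrary. An *exploration profile* is a tuple $\eta=(\eta_1,\dots,\eta_M)$ of measurable maps $\mathcal X\to[0,1]$.

> **Algorithm 1: ShareIGW, epoch $l\ge2$**
>
> 1. **Calibration.** From the contexts of epoch $l-1$, compute $n_l=ME_l/4$ profiles $\eta^1,\dots,\eta^{n_l}$.
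> 2. **CB.** At each step, agent $m$ sees $x$, draws $i$ uniformly from $[n_l]$, and plays IGW with model $\hat f^l$ at level $\eta^i_m(x)$.
> 3. **FL.** Obtain $\hat f^{l+1}$ from $\texttt{FLroutine}$ on this epoch's data.

**CB: inverse gap weighting.** Let $\Delta_f(x,a)=\max_{a'}f(x,a')-f(x,a)$. At level $\eta$, IGW fixes a greedy action of $\hat f$ and plays every other action with probability
$$\pi(a|x)=\frac{\eta}{K(\eta+\Delta_{\hat f}(x,a))},$$
where $0/0=0$. The greedy action receives the remaining probability, which is at least $1/K$. This is the usual rule with learning rate $K/\eta$. FedIGW uses one level for all agents and contexts.

**Calibration: multiplicative weights.** For $f,g,h\in\mathcal F$, define
$$b_{f,g,h}(x)=\max_a\Big(|g(x,a)-h(x,a)|-\tfrac18\Delta_f(x,a)\Big)\in[0,1].$$
This measures how much $g$ and $h$ disagree on actions that $f$ considers good. Let $\mathcal B$ be the set of these functions.

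Calibration uses a finite set of *tests*. Test $k$ has a load $\phi_k(m,x,\eta)$ and an allowance $\psi_k(m,x,\eta)$, both in $[0,2]$. With $\beta_S=v_S/(Kd)$ and $\kappa=Kd/T$, the tests are:

| Test $k$ | Load $\phi_k$ | Allowance $\psi_k$ |
|---|---|---|
| $S\in\mathcal S$ | $\mathbf 1\{m\in S\}\,\eta/\beta_S$ | $\kappa/M$ |
| $(S,b)\in\mathcal S\times\mathcal B$ | $\mathbf 1\{m\in S\}\,b(x)/\beta_S$ | $\kappa/M+b(x)\,(b(x)\wedge\eta)$ |

Each calibration starts with all weights $\mu_k=1$. For $i=1,\dots,n_l$:

1. Put $G_i=\sum_k\mu_k(\phi_k-\psi_k)$. Let $\eta^i_m(x)$ be the smallest minimizer of $G_i(m,x,\cdot)$ on $[0,1]$.
2. Draw $m_i$ uniformly from $[M]$. Let $x_i$ be her next unused context from epoch $l-1$, or any of her contexts if none is left.
3. Multiply each $\mu_k$ by $1+\frac14(\phi_k-\psi_k)\big(m_i,x_i,\eta^i_{m_i}(x_i)\big)$.

## 4 Theoretical Guarantees: All Achievable Contracts

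### 4.1 A General Guarantee

For a profile $\eta$ and a measurable $b:\mathcal X\to[0,1]$, let
$$I_\eta(b)=\sum_{m\in[M]}D_m\big(b\cdot(b\wedge\eta_m)\big).$$
This measures how quickly the whole federation detects an estimation error of size $b(x)$.

**Definition 4.1.** A profile $\eta$ is a *certificate* for $v$ if, for every $S\in\mathcal S$ and every measurable $b:\mathcal X\to[0,1]$,
$$T\sum_{m\in S}D_m(\eta_m)\le v_S,\qquad T\sum_{m\in S}D_m(b)\le v_S\Big(1+\frac{T}{Kd}I_\eta(b)\Big). \tag{2}$$

The first condition says that each coalition can afford its own exploration. The second says that any error costly to a coalition is detected by someone.

**Theorem 4.2.**

(a) If $v$ has a certificate, ShareIGW honors $O(\log T)\cdot v$ on every class of size at most $e^d$. It makes $O(\log T)$ FL calls and is given neither the certificate nor $D_1,\dots,D_M$.

(b) Let $D_1,\dots,D_M$ be atomless. Suppose that on each class of size at most $e^d$, some algorithm honors $v$. Then $O(\log T)\cdot v$ has a certificate.

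Running ShareIGW on the contract from (b) therefore honors $O(\log^2T)\cdot v$. Knowing the distributions, communicating after every step, or replacing IGW can gain at most this factor.

### 4.2 Individual Versus Total Regret

Let $p_m$ be the density of $D_m$ with respect to a common dominating measure, and define
$$\mathcal N=\int\max_m p_m\in[1,M].$$
If each agent shows one context, $\mathcal N$ is the expected number of agents that the best classifier identifies correctly. It serves as an effective number of agent types.

**Corollary 4.3.** Let $M\ge2$, $T\ge MKd$ and $r\ge\sqrt{KdT}$. Put
$$R(r)=\sqrt{KdMT}+\frac{KdT\,\mathcal N}{r}.$$

(a) The contract $v_{\{m\}}=r$ for all $m$ and $v_{[M]}=R(r)$ has a certificate.

(b) If the $D_m$ are atomless, there is a class of size at most $e^d$ on which every algorithm guaranteeing $\max_m\mathrm{Reg}_m\le r$ has worst-case total regret $\Omega(R(r))$.

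In particular, individual regret $\tilde O(\sqrt{KdT})$ and total regret $\tilde O(\sqrt{KdMT})$ are compatible **if and only if** $\mathcal N=\tilde O(\sqrt M)$. Three examples illustrate this.

- If $D_m\le cD$ for a common distribution $D$, then $\mathcal N\le c$. Protecting every agent costs only logarithmic factors when $c\le\sqrt M$.
- If the supports are disjoint, then $\mathcal N=M$. Protecting every agent removes the entire gain from federation. Conversely, optimal total regret exposes a single agent to regret $\Omega(\sqrt{KdMT})$.
- Suppose $M^{3/4}$ specialists have disjoint supports and all other agents draw from their uniform mixture. Almost all data on a specialist's contexts then belongs to other agents. Nevertheless $\mathcal N=M^{3/4}$, and optimal total regret exposes someone to $\Omega(M^{1/4})$ times her stand-alone rate.

## 5 Extension: Stable Federation Without Targets

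Suppose each agent judges a federation by her own worst-case regret. The stand-alone cost of a coalition is then
$$V(S)=\sup_{|\mathcal F|\le e^d}\ \inf_{\text{algorithms run by }S}\ \sum_{m\in S}\ \sup_{f^*\in\mathcal F}\mathrm{Reg}_m ,$$
where the inner supremum also ranges over reward laws. This cost is governed by
$$\mathcal C(S)=\sup\Big\{\sum_{m\in S}\sqrt{D_m(w_m)}\ :\ w_m:\mathcal X\to[0,1],\ \sum_{m\in S}w_m\le1\Big\}.$$
The quantity $\mathcal C(S)$ equals $\sqrt{|S|}$ for identical distributions and $|S|$ for disjoint ones.

**Self-pricing calibration.** We replace the targets by prices $\beta_1,\dots,\beta_M$, reset to a value $\beta_0\in[1,T/2]$ in each epoch. In (1), take $|\mathcal S|=M$. Calibration changes in three ways.

1. The tests are $(j,b)\in[M]\times\mathcal B$, with
$$\phi_{j,b}=\mathbf 1\{m=j\}\,(b(x)-2\eta)_+/\beta_j,\qquad \psi_{j,b}=b(x)\,(b(x)\wedge\eta).$$
2. The level $\eta^i_m(x)$ is the smallest $\eta\in[0,1]$ with $G_i(m,x,\eta)\le0$.
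3. After the weight update, $\beta_{m_i}$ increases by $\eta^i_{m_i}(x_i)/(Kd)$.

**Theorem 5.1.** Run self-pricing ShareIGW with $\beta_0=1$.

(a) There are functions $s_m:\mathcal X\to[0,1]$ with $\sum_m s_m=O(\log(MT))$, not depending on $f^*$ or the reward law, such that
$$\mathrm{Reg}_m=O\Big(\sqrt{KdT\,D_m(s_m)}+Kd\log T\Big)\qquad\text{for every }m.$$

(b) Let the $D_m$ be atomless and $T\ge288MKd$. Then $V(S)=\tilde\Theta\big(\sqrt{KdT}\,\mathcal C(S)\big)$ for every $S$. Moreover, on every class of size at most $e^d$, the full federation satisfies
$$\sum_{m\in S}\sup_{f^*\in\mathcal F}\mathrm{Reg}_m\le O(\log(MT))\cdot V(S)\qquad\text{for all }S\subseteq[M]\text{ at once}.$$

In the language of cooperative games, the worst-case regrets lie in an approximate core of $V$. The same rule also attains the frontier of Corollary 4.3 without being told $\mathcal N$.

**Corollary 5.2.** Let $T\ge MKd$ and $\sqrt{KdT}\le r\le T$. Take $\beta_0=r/(Kd)$, and let agents play at level $\eta^i_m(x)\vee\sqrt{Kd/(MT)}$. Then $\max_m\mathrm{Reg}_m=O(r\log T)$ and $\mathrm{Reg}_{[M]}=O(R(r)\log(MT))$.

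## 6 Conclusions

A good FL routine is enough for optimal total regret, but individual guarantees depend on how exploration is divided. We characterized these guarantees for every atomless context profile and attained them by changing only the learning rate of FedIGW. The main remaining question is whether calibration can be made oracle-efficient.

## A Additional Discussions

**Limitations.** Optimality is instance-wise in the context distributions but worst-case over classes of a given size. Particular classes, such as linear ones, can admit better contracts. Clocks are synchronous.

Calibration needs the agents' unlabeled contexts and takes time polynomial in $|\mathcal F|,|\mathcal S|,M,K,T$. If a certificate is known, it can be used directly in every epoch, and only FL messages are exchanged. Lemma B.1 then gives the same bound.

**Additional related works.** Individual regret in a common non-contextual bandit is studied by Bar-On and Mansour (2019), and strategic participation by Barnea et al. (2026). Subgroup regret is studied by Blum and Lykouris (2020). Coalition stability in supervised FL is studied by Donahue and Kleinberg (2021) and Chaudhury et al. (2022). Lattimore (2015) obtained a product-form regret frontier across arms. The quantity $\mathcal N$ is the Shtarkov sum of the family $\{D_m\}$, and it appears in reinforcement learning as coverability (Xie et al., 2023).

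**Sources of the techniques.**

- IGW is due to Abe and Long (1999) and Foster and Rakhlin (2020). Lemma B.1 is a pointwise version of the induction of Simchi-Levi and Xu (2022).
- Certificates are similar in spirit to decision-estimation coefficients (Foster et al., 2021; Qin and Zhang, 2026).
- The comparison with an unknown feasible solution follows online stochastic allocation (Devanur et al., 2011).
- Lemma B.3 adapts the truncated second-moment method (Ingster and Suslina, 2003) to adaptive sampling.

## B Proofs for Section 4.1

### B.1 Notations

Let $L=O(\log T)$ be the number of epochs. For $2\le l\le L$ we have $E_l\le2T$. In epoch $l$, write
$$\bar\eta^l_m=\frac1{n_l}\sum_i\eta^i_m,\qquad \bar I^l=\frac1{n_l}\sum_iI_{\eta^i},\qquad b^l=b_{\hat f^l,\hat f^{l+1},f^*}\in\mathcal B.$$
Let $\Upsilon^l$ be the history up to and including the calibration of epoch $l$.

During calibration, an agent is drawn $E_{l-1}/2\ge d$ times in expectation. By the Chernoff bound, she runs out of contexts with probability at most $e^{-d/3}$. We analyze the process in which missing contexts are replaced by fresh draws. This changes each $\mathrm{Reg}_m$ by at most $MT^2e^{-d/3}\le1$. The pairs $(m_i,x_i)$ are then i.i.d., with $m_i$ uniform and $x_i\sim D_{m_i}$.

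### B.2 Proof of Theorem 4.2(a)

The first lemma separates regret into exploration and estimation error.

**Lemma B.1.** For any profiles chosen before their epoch,
$$\mathrm{Reg}_m\le11E_1+2\sum_{l=2}^{L}E_l\,\mathbb E D_m(\bar\eta^l_m)+10\sum_{l=2}^{L-1}E_l\,\mathbb ED_m(b^l).$$
Moreover, $\mathbb E[\bar I^l(b^l)\mid\Upsilon^l]=O(Kd/E_l)$ for $2\le l<L$.

*Proof.* Fix a context and omit it from the notation. Write $\Delta^*=\Delta_{f^*}$ and $\hat\Delta=\Delta_{\hat f^l}$, and let
$$e^l=\max_a\big(|\hat f^l(a)-f^*(a)|-\Delta^*(a)/7\big)\in[0,1].$$
Then $|\hat f^l(a)-f^*(a)|\le e^l+\Delta^*(a)/7$ for all $a$. In particular, $|\max\hat f^l-\max f^*|\le e^l$. Hence
$$\Delta^*\le\tfrac76(\hat\Delta+2e^l),\qquad \hat\Delta\le\tfrac87\Delta^*+2e^l. \tag{3}$$

IGW at level $\eta$ satisfies $\sum_a\pi(a)\hat\Delta(a)\le\eta$. By (3), its regret is at most $\frac76(\eta+2e^l)$.

The second inequality in (3) gives $\Delta^*/7\ge\hat\Delta/8-e^l/4$, so $e^{l+1}\le b^l+e^l/4$. For $u_l=E_l\,\mathbb ED_m(e^l)$, this yields
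$$u_{l+1}\le2E_l\,\mathbb ED_m(b^l)+u_l/2,\qquad u_2\le2E_1.$$
Thus $\sum_{l=2}^Lu_l\le4E_1+4\sum_{l=2}^{L-1}E_l\,\mathbb ED_m(b^l)$. Summing the per-step regret, with at most $E_1$ from the first epoch, proves the first claim.

For the second claim, let $a$ attain the maximum defining $b=b^l(x)$. Then $|\hat f^{l+1}(a)-f^*(a)|=b+\hat\Delta(a)/8$. For $\eta>0$,
$$\pi(a)\big(\hat f^{l+1}(a)-f^*(a)\big)^2\ge\frac{\eta}{K(\eta+\hat\Delta(a))}\cdot\frac{b\,(b+\hat\Delta(a))}8\ge\frac{b\,(b\wedge\eta)}{8K}.$$
The last step uses $(b+z)/(\eta+z)\ge\min(1,b/\eta)$ for $z\ge0$. The resulting bound is trivial for $\eta=0$. Average over profiles and contexts, sum over agents, and apply Assumption 3.2. ∎

The second lemma transfers calibration from the sample to the distributions. Let $\mathbb E_i$ denote expectation given the first $i-1$ calibration draws. Let $\phi_{k,i},\psi_{k,i}$ be the realized load and allowance at draw $i$. Put
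$$\langle\phi_k\rangle=\frac M{n_l}\sum_i\mathbb E_i\phi_{k,i},\qquad \langle\psi_k\rangle=\frac M{n_l}\sum_i\mathbb E_i\psi_{k,i}.$$

**Lemma B.2.** Suppose there are at most $e^{4d}$ tests, which may depend on earlier draws, and that $\sum_k\mu_k$ is a supermartingale. Then, with probability at least $1-3e^{-d}$,
$$\langle\phi_k\rangle\le12\langle\psi_k\rangle+640\,d/E_l\qquad\text{for all }k.$$

*Proof.* For a test $k$, put $X_i=\phi_{k,i}/2$ and $Y_i=\psi_{k,i}/2$, both in $[0,1]$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the final weight satisfies
$$\log\mu_k\ge\tfrac14\sum_i(X_i-3Y_i).$$
By Markov's inequality, all final weights are at most $e^{5d}$ except with probability $e^{-d}$.

By convexity of the exponential on $[0,1]$, both $\exp\sum_i(\frac12\mathbb E_iX_i-X_i)$ and $\exp\sum_i(Y_i-2\mathbb E_iY_i)$ are supermartingales. Except with probability $2e^{-d}$, both end below $e^{5d}$ for all tests. On these events,
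$$\sum_i\mathbb E_iX_i\le2\sum_iX_i+10d\le6\sum_iY_i+50d\le12\sum_i\mathbb E_iY_i+80d.$$
Multiply by $2M/n_l=8/E_l$. ∎

*Proof of Theorem 4.2(a).* Let $\eta^\circ$ be a certificate. Conditions (2) say that under $\eta^\circ$, every test has expected load at most its expected allowance. Since $\eta^i$ minimizes $G_i$ pointwise,
$$\mathbb E_iG_i\big(m_i,x_i,\eta^i_{m_i}(x_i)\big)\le\mathbb E_iG_i\big(m_i,x_i,\eta^\circ_{m_i}(x_i)\big)\le0.$$
So the total weight is a supermartingale. There are at most $|\mathcal S|(1+e^{3d})\le e^{4d}$ tests. On the event of Lemma B.2, for all $S\in\mathcal S$ and $b\in\mathcal B$,
$$\sum_{m\in S}D_m(\bar\eta^l_m)\le\beta_S\Big(12\kappa+\frac{640d}{E_l}\Big),\qquad \sum_{m\in S}D_m(b)\le\beta_S\Big(12\kappa+12\bar I^l(b)+\frac{640d}{E_l}\Big).$$

Take $b=b^l$ and apply Lemma B.1, using $E_l\kappa\le2Kd$. Each epoch contributes $O(\beta_SKd)=O(v_S)$ to $\mathrm{Reg}_S$. The failure events and the term $11E_1$ contribute $O(|S|d)=O(v_S)$. ∎

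### B.3 Proof of Theorem 4.2(b)

We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951).

**(DWW)** *Let $D_1,\dots,D_M$ be atomless finite measures, and let $w_1,\dots,w_k\ge0$ be measurable functions summing to 1. There is a measurable partition $X_1,\dots,X_k$ with $D_m(X_j)=D_m(w_j)$ for all $m,j$.*

All lower bounds follow from the next lemma. It says that a region important to a coalition must be explored by somebody.

**Lemma B.3.** Let the $D_m$ be atomless and let $\delta:\mathcal X\to[0,1/12]$ be measurable. Let $A_1,\dots,A_J$, with $J\le e^{d/4}$, be measurable sets such that $\delta$ equals a constant $\delta_j>0$ on $A_j$. Define
$$f_0(x,1)=\tfrac12,\qquad f_0(x,a)=\tfrac12-\delta(x)\quad(a\ne1).$$
Let $Q_j$ count the plays, by all agents, of an action $a\neq1$ at a context in $A_j$.

There is a class $\mathcal F\ni f_0$ of size at most $e^d$ with the following property under Bernoulli rewards. For every algorithm, every $j$, and every $S$ with $W:=T\sum_{m\in S}D_m(A_j)\ge32$,
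$$\max_{f\in\mathcal F}\mathrm{Reg}_S(f)>\frac{\delta_jW}{64}\qquad\text{or}\qquad \mathbb E_{f_0}Q_j\ge\frac{c_0Kd}{\delta_j^2},\qquad c_0=\frac1{32000}.$$

*Proof.* **Construction.** Let $H=\lceil e^{d/2}\rceil\ge(100MT)^4$. Apply (DWW) within each cell of the Venn diagram of the $A_j$. This gives labels
$$(\sigma_h(x),\epsilon_h(x))\in\{2,\dots,K\}\times\{\pm1\},\qquad h\in[H],$$
that are i.i.d. uniform under every $D_m$, conditionally on each cell. Let $\mathcal F$ consist of $f_0$ and the functions
$$f_{j,h}(x,a)=f_0(x,a)+2\delta_j\,\epsilon_h(x)\,\mathbf 1\{x\in A_j,\ a=\sigma_h(x)\}.$$
Then $|\mathcal F|\le1+JH\le e^d$.

Fix $j$ and drop it from the notation. Write $\mathbb P_0,\mathbb P_h$ for the laws under $f_0,f_{j,h}$. Call a play counted by $Q$ a *probe*, and set
$$n=\lceil(K-1)\log H/(1000\delta^2)\rceil.$$
Order the $MT$ plays by time and then by agent. Play $i$ has context $x_i$, action $a_i$ and reward $y_i$. Its context is independent of the earlier plays.

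Let $Z_{h,i}$ be the likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ after $i$ plays. Let $\tau_h$ be the first $i$ at which $Z_{h,i}>H^{1/4}$, the $n$-th probe occurs, or $i=MT$. Put
$$Z_h=Z_{h,\tau_h},\qquad \omega_{h,i}=Z_{h,i-1}\mathbf 1\{i\le\tau_h\}\le H^{1/4}.$$

Let $\xi_h(x,a)$ be either $\epsilon_h(x)\mathbf 1\{\sigma_h(x)=a\}$ or $\mathbf 1\{\sigma_h(x)=a\}-\frac1{K-1}$. Given $x\in A$, these variables are centered and independent over $h$, and their variances sum to at most 1 over $a\ne1$. The weights $\omega_{h,i}$ are determined before $x_i$. Bounding the term of the chosen action by the sum over all actions gives
$$\mathbb E_0\Big[\mathbf 1\{i\text{ is a probe}\}\Big(\frac1H\sum_h\omega_{h,i}\,\xi_h(x_i,a_i)\Big)^2\Big]\le H^{-1/2}. \tag{4}$$

**The stopped mixture is close to $\mathbb P_0$.** The martingale $\frac1H\sum_hZ_{h,i\wedge\tau_h}$ moves only at probes. There its increment is
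$$2\delta\Big(\frac1H\sum_h\omega_{h,i}\,\epsilon_h(x_i)\mathbf 1\{\sigma_h(x_i)=a_i\}\Big)\frac{y_i-f_0}{f_0(1-f_0)},$$
where $f_0=\frac12-\delta$ and $f_0(1-f_0)\ge1/5$. By (4), its second moment is at most $20\delta^2H^{-1/2}\le H^{-1/2}$. Therefore
$$\mathbb E_0\Big|\frac1H\sum_hZ_h-1\Big|\le\sqrt{MT}\,H^{-1/4}\le0.01. \tag{5}$$

**Large likelihood ratios are rare.** Let $O_h=\{Z_h>H^{1/4}\}$. Since $z\log z\ge-1/e$,
$$\tfrac14\log H\cdot\mathbb P_h(O_h)\le\mathbb E_0[Z_h\log Z_h]+1/e.$$
The expectation on the right is the KL divergence of the stopped experiment. A probe contributes at most $20\delta^2\mathbf 1\{\sigma_h(x_i)=a_i\}$ to it, and other plays contribute nothing.

Also, $\sum_i\mathbb E_0[\omega_{h,i}\mathbf 1\{i\text{ is a probe}\}]\le n$, because this is the expected number of probes up to $\tau_h$ under $\mathbb P_h$. The chain rule, (4) and Cauchy–Schwarz now give
$$\frac1H\sum_h\mathbb E_0[Z_h\log Z_h]\le20\delta^2\Big(\frac n{K-1}+MTH^{-1/4}\Big)\le\frac{\log H}{50}+0.15.$$
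As $\log H\ge18$, it follows that
$$\frac1H\sum_h\mathbb P_h(O_h)\le0.2. \tag{6}$$

**Conclusion.** Suppose both alternatives fail. Then $\mathbb E_0Q\le n/8$. The number $Q_S$ of probes by members of $S$ satisfies $\mathbb E_0Q_S\le W/64$, since each probe costs $\delta$ under $f_0$. Thus the event
$$\mathcal G=\{Q<n,\ Q_S\le W/8\}$$
has $\mathbb P_0(\mathcal G)\ge3/4$.

On $\mathcal G\setminus O_h$ we have $\tau_h=MT$. Hence $\mathbb P_h(\mathcal G)\ge\mathbb E_0[Z_h\mathbf 1_{\mathcal G}]-\mathbb P_h(O_h)$. By (5) and (6), some $h$ has $\mathbb P_h(\mathcal G)\ge1/2$.

The number of plays of $S$ with $x\in A$ and $\epsilon_h(x)=1$ is a sum of independent indicators with mean $W/2$. It is below $W/4$ with probability at most $e^{-W/16}<1/4$. Otherwise, on $\mathcal G$, at least $W/8$ of these plays use action 1 and lose $\delta$ each. So $\mathrm{Reg}_S(f_{j,h})\ge\delta W/32$, a contradiction. ∎

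*Proof of Theorem 4.2(b).* A class can encode only a limited number of regions, while a certificate must protect against all of them. We first show that a short list suffices.

**One gap.** Fix a constant $\delta\in(0,1/12]$. Call a set $A$ *harmful* if $\delta T\sum_{m\in S}D_m(A)\ge64v_S$ for some $S\in\mathcal S$. Put $\theta=c_0Kd/(T\delta^2)$, which is at least $0.4/T$ by (1).

Work in the Hilbert space $\bigoplus_mL_2(D_m)$, and write $\nu_q(A)=\sum_mD_m(q_m\mathbf 1_A)$. For a list of harmful sets, let $\mathcal Q$ be the closed convex set of all $q$ satisfying
$$0\le q_m\le1,\qquad \delta T\sum_{m\in S}D_m(q_m)\le v_S\ \ (S\in\mathcal S),\qquad \nu_q(A)\ge\theta\ \ (A\text{ listed}).$$

If the list has at most $e^{d/4}$ sets, then $\mathcal Q$ is nonempty. Indeed, take an algorithm honoring $v$ on the class of Lemma B.3, and set
$$q_m(x)=\frac1T\sum_t\mathbb P_0(a_{m,t}\ne1\mid x_{m,t}=x).$$
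The budget constraints are its guarantees under $f_0$. For a listed set and a coalition that makes it harmful, the first alternative of the lemma fails. So $T\nu_q(A)=\mathbb E_0Q\ge T\theta$.

Start from the empty list, and let $q$ be the minimum-norm point of $\mathcal Q$. While some harmful $A$ has $\nu_q(A)<\theta/2$, add it to the list and pass to the new minimum-norm point $q'$. Cauchy–Schwarz gives $\|q'-q\|\ge\theta/(2\sqrt M)$. Since $q'$ lies in the previous convex set,
$$\|q'\|^2\ge\|q\|^2+\|q'-q\|^2.$$
All squared norms are at most $M$. The process therefore stops within $4M^2/\theta^2\le25M^2T^2<e^{d/4}-1$ steps. Its output $q^\delta$ satisfies the budget constraints and has $\nu_{q^\delta}(A)\ge\theta/2$ for *every* harmful $A$.

**All gaps.** Let $\delta_j=2^{-j}/12$ for $0\le j\le J=\lceil\log_2T\rceil$, and define
$$\eta_m=\max_j\delta_j\,q_m^{\delta_j}.$$
Then $T\sum_{m\in S}D_m(\eta_m)\le(J+1)v_S$.

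Suppose first that $I_\eta(b)<c_0Kd/(2T)$. On $A_j=\{b>\delta_j\}$ we have $b\,(b\wedge\eta_m)\ge\delta_j^2q^{\delta_j}_m$. Hence $\nu_{q^{\delta_j}}(A_j)<c_0Kd/(2T\delta_j^2)$, and $A_j$ is not harmful at gap $\delta_j$. Since $b\le\frac1T+12\sum_j\delta_j\mathbf 1_{A_j}$,
$$T\sum_{m\in S}D_m(b)\le|S|+768(J+1)v_S=O(\log T)\,v_S.$$

For general $b$, apply this to $b/k$ with $k=1+2TI_\eta(b)/(c_0Kd)$, using $I_\eta(b/k)\le I_\eta(b)/k$. Multiplying by $k$ gives (2) for the contract $O(\log T)\cdot v$. ∎

## C Proof of Corollary 4.3

Partition $\mathcal X$ into sets $X_m$ on which $p_m$ is a largest density. Then $\sum_mD_m(X_m)=\mathcal N$, and $D_m(g)\le\sum_kD_k(g\mathbf 1_{X_k})$ for every $g\ge0$.

**(a)** Let $u_0=\sqrt{Kd/(MT)}$, $u_1=Kd/r$ and $\eta_m=\max(u_0,u_1\mathbf 1_{X_m})$. Both $u_0$ and $u_1$ are at most $\sqrt{Kd/T}$. Hence
$$TD_m(\eta_m)\le r,\qquad T\sum_mD_m(\eta_m)\le MTu_0+Tu_1\mathcal N=R(r).$$
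For every $u>0$,
$$b\le u+b\,(b\wedge u)/u. \tag{7}$$
Taking $u=u_1$ gives
$$TD_m(b)\le Tu_1+TI_\eta(b)/u_1\le r\Big(1+\frac T{Kd}I_\eta(b)\Big).$$
Taking $u=u_0$ gives
$$T\sum_mD_m(b)\le\sqrt{KdMT}\Big(1+\frac T{Kd}I_\eta(b)\Big).$$
So $\eta$ is a certificate.

**(b)** Apply Lemma B.3 with $A_1=\mathcal X$, $S=[M]$ and $\delta=u_0/12$. Either alternative gives total regret $\Omega(\sqrt{KdMT})$. This proves the claim unless $KdT\mathcal N/r\ge1536\sqrt{KdMT}$.

In that case, put $\delta_m=64r/(TD_m(X_m))$. Apply the lemma to the cells $X_m$ with $\delta_m\le1/12$, using $S=\{m\}$ and setting $\delta=0$ elsewhere. The guarantee $\mathrm{Reg}_m\le r$ excludes the first alternative. The cells are disjoint, so
$$\mathrm{Reg}_{[M]}(f_0)\ge\sum_{m:\,\delta_m\le1/12}\frac{c_0Kd}{\delta_m}\ge c_0Kd\Big(\frac{T\mathcal N}{64r}-12M\Big)\ge\frac{c_0KdT\mathcal N}{128r}.$$
The last step uses $MKd\le\sqrt{KdMT}$. ∎

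## D Proofs for Section 5

Under self-pricing, $G_i(m,x,\cdot)$ is continuous, nonincreasing, and nonpositive at $1/2$. The levels are therefore well defined and the total weight never increases, so Lemma B.2 applies. Prices remain at most $\beta_0+n_l\le MT$.

Let $\beta^i_m$ be the price before draw $i$. Define the *share* $s^i_m(x)=\beta^i_m\eta^i_m(x)$. The key fact is that the shares nearly partition each context among the agents.

**Lemma D.1.** For all $i$ and $x$, we have $s^i_m(x)\le1$ and $\sum_ms^i_m(x)\le\Lambda:=2+\log_2(M^2T)$.

*Proof.* Fix $i$ and $x$. Put
$$\Psi_j(u)=\sum_b\mu_{j,b}\,b(x)\mathbf 1\{b(x)>u\},\qquad \Psi=\sum_j\Psi_j.$$
If $\eta_m>0$, minimality and continuity give
$$\frac1{\beta_m}\sum_b\mu_{m,b}\,(b-2\eta_m)_+=\sum_{j,b}\mu_{j,b}\,b\,(b\wedge\eta_m)>0.$$
For any $u\in[\eta_m,2\eta_m]$, the left side is at most $\Psi_m(u)/\beta_m$ and the right side is at least $\eta_m\Psi(u)$. Thus
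$$s_m\le\Psi_m(u)/\Psi(u)\le1.$$

For each dyadic $u$, the agents with $\eta_m\in(u/2,u]$ therefore have total share at most 1. The agents with $\eta_m\le1/(M^2T)$ also have total share at most 1, by the bound on prices. At most $\lceil\log_2(M^2T)\rceil$ dyadic intervals cover the remaining levels. ∎

*Proof of Theorem 5.1(a).* Fix an epoch $l\ge2$. Let $\beta^+_m$ be the final price, and let
$$\bar s^{\,l}_m(x)=\mathbb E\,\frac1{n_l}\sum_is^i_m(x).$$
Calibration reads only contexts, so $\bar s^{\,l}_m$ does not depend on $f^*$ or the reward law.

Summing the price increments gives
$$E_l\,\mathbb ED_m(\bar\eta^l_m)=4Kd\;\mathbb E[\beta_m^+-\beta_0]. \tag{8}$$
When agent $m$ is drawn, $\beta_m^2$ grows by at most $3s^i_m(x_i)/(Kd)$. Hence $\mathbb E(\beta^+_m)^2\le\beta_0^2+E_lD_m(\bar s^{\,l}_m)/(Kd)$, and
$$Kd\;\mathbb E\beta^+_m\le Kd\,\beta_0+\sqrt{KdE_l\,D_m(\bar s^{\,l}_m)}. \tag{9}$$

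Prices only increase. So on the event of Lemma B.2, every $b\in\mathcal B$ satisfies
$$D_m(b)\le2D_m(\bar\eta^l_m)+\beta^+_m\big(12\bar I^l(b)+640d/E_l\big).$$
The price $\beta_m^+$ is determined by $\Upsilon^l$. Lemma B.1 and (8) therefore give, for $l<L$,
$$E_l\,\mathbb ED_m(b^l)=O(Kd\;\mathbb E\beta^+_m). \tag{10}$$
The failure event adds at most $3E_le^{-d}\le1$, which is absorbed here.

Insert (8)–(10) into Lemma B.1 with $\beta_0=1$:
$$\mathrm{Reg}_m=O\Big(Kd\log T+\sum_{l\ge2}\sqrt{KdE_l\,D_m(\bar s^{\,l}_m)}\Big).$$
Let $s_m$ be the average of the $\bar s^{\,l}_m$ with weights proportional to $\sqrt{E_l}$, and let $s_m=0$ if $L=1$. Since $\sum_l\sqrt{E_l}=O(\sqrt T)$, Jensen's inequality gives the stated bound. Lemma D.1 gives $s_m\le1$ and $\sum_ms_m\le\Lambda$. ∎

*Proof of Theorem 5.1(b).* **Upper bound.** The functions $s_m/\Lambda$ are feasible in the definition of $\mathcal C(S)$. Also $\mathcal C(S)\ge\sqrt{|S|}$, so $|S|Kd\le\sqrt{KdT}\,\mathcal C(S)$. Part (a) yields
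$$\sum_{m\in S}\sup_{f^*}\mathrm{Reg}_m=O\big(\log(MT)\sqrt{KdT}\,\mathcal C(S)\big).$$
Running the algorithm within $S$ gives the same upper bound on $V(S)$.

**Lower bound.** Take functions $w_m$ summing to 1 that attain at least half of $\mathcal C(S)$. Apply (DWW) to $(w_m+1/|S|)/2$. This gives a partition $(X_m)_{m\in S}$ with
$$D_m(X_m)\ge\frac1{2M},\qquad \sum_{m\in S}\sqrt{D_m(X_m)}\ge\frac{\mathcal C(S)}3.$$

Put $\rho_m=\sqrt{KdT\,D_m(X_m)}$ and $\delta_m=Kd/\rho_m$. Since $T\ge288MKd$, we have $\delta_m\le1/12$ and $TD_m(X_m)\ge32$. Apply Lemma B.3 to the system consisting of $S$.

For any algorithm and each $m$, either $\sup_f\mathrm{Reg}_m(f)>\rho_m/64$, or the regret incurred on $X_m$ under $f_0$ is at least $c_0\rho_m$. Let $U$ be the set of agents of the first kind. Then
$$\sum_{m\in S}\sup_f\mathrm{Reg}_m(f)\ge\max\Big\{\frac1{64}\sum_{m\in U}\rho_m,\ c_0\sum_{m\in S\setminus U}\rho_m\Big\}\ge\frac{c_0}6\sqrt{KdT}\,\mathcal C(S).$$
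Hence $V(S)=\Omega(\sqrt{KdT}\,\mathcal C(S))$, and both claims follow. ∎

*Proof of Corollary 5.2.* Let $u_0=\sqrt{Kd/(MT)}$. Raising the played levels to at least $u_0$ adds at most $Tu_0\le r$ to each agent's exploration cost. It can only increase $\bar I^l$, so (8)–(10) remain valid for the calibrated profiles. With $Kd\beta_0=r$, Lemma B.1 gives $\mathrm{Reg}_m=O(r\log T)$.

For the total regret, $\eta^i_m\le s^i_m/\beta_0$ and Lemma D.1 give
$$\sum_mD_m(\eta^i_m\vee u_0)\le Mu_0+\frac1{\beta_0}\int\sum_mp_ms^i_m\le Mu_0+\frac{\Lambda Kd\,\mathcal N}r.$$
Apply (7) with $u=u_0$, together with the information bound of Lemma B.1 for the played profiles:
$$E_l\sum_m\mathbb ED_m(b^l)\le ME_lu_0+O(Kd/u_0)=O(\sqrt{KdMT}).$$
Summing over epochs in Lemma B.1 gives $\mathrm{Reg}_{[M]}=O(R(r)\log(MT))$. ∎
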